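\documentclass[11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\sd}{\mathbin{\triangle}}

\begin{document}
\title[An explicit quadratic equilibrium price]{One explicit price gives competitive equilibrium for combinatorial auctions with graphical valuations and pricing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Brandenburg, Haase and Tran proved that a combinatorial auction with graphical valuations has a competitive equilibrium under anonymous graphical pricing on the complete graph. We prove their theorem in a few lines by writing down the price. A second short argument treats arbitrary valuations and every allocation of finite value in which the owner sets of any two goods are nested or disjoint: after the bundles are optimally rearranged, a graphical price supports them. This recovers the multi-unit and covering extensions of their theorem. Two of their more technical statements are obtained under hypotheses that the original proofs also use, and examples show that these hypotheses cannot be dropped.
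\end{abstract}

\maketitle

\section{Introduction}

In a \emph{combinatorial auction}, a seller offers indivisible goods to agents who place values on whole bundles. We will keep returning to a small instance from \cite[Example 3.2]{COP15}, called the Cutlery Auction in \cite{BHT23}. The goods are a fork, a knife and a spoon, numbered $1,2,3$. Each of the three pairs is wanted by one agent, who values a bundle at $1$ if it contains that pair and at $0$ otherwise.

The auctioneer must hand out all the goods and post one price list, the same for everybody, at which no agent prefers another bundle to their own. Such an outcome is a \emph{competitive equilibrium} (CE). Whether one exists depends on which price lists are allowed. Linear prices suffice for gross substitutes valuations \cite{KC82}, but they fail in the Cutlery Auction \cite{COP18}. A separate price for every bundle always suffices \cite{WW00,Lah08}, but that list is exponentially long. Polynomial prices \cite{LL25} lie between these extremes, and the quadratic ones match the graphical valuations of Candogan, Ozdaglar and Parrilo \cite{COP15,COP18}.

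\begin{definition}\label{def:graphical}
A function $f\colon 2^{[n]}\to\RR$ is \emph{graphical} (on the complete graph $K_n$) if there are real weights $f_i$ and $f_{ij}$ with
\[
f(S)=\sum_{i\in S}f_i+\sum_{i,j\in S,\ i<j}f_{ij}\qquad\text{for all }S\subseteq[n].
\]
\end{definition}

The following is the main theorem of Brandenburg, Haase and Tran.

\begin{theorem}[{\cite[Theorem 2]{BHT23}}]\label{thm:main}
Every auction with graphical valuations has a competitive equilibrium with an anonymous graphical price at every supply $a^*\in\{0,1\}^n$.
\end{theorem}

Their proof, the only one we know of in the literature, uses regular mixed subdivisions to reduce the problem to Minkowski sums of faces of the correlation polytope. It analyzes these sums with valid inequalities for that polytope, and finishes with an integral network flow.

We replace these steps by a formula. Let $A$ be the set of goods on sale, let agent $1$ have the highest value for $A$, and let $v^1$ be that agent's valuation. Give $A$ to agent $1$ and post the price
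\begin{equation}\label{eq:price}
p(S)=v^1(S)+M\,|S|\,|S\sd A|,
\end{equation}
where $M$ is large and $\sd$ is symmetric difference. The surcharge is quadratic, and it makes every bundle other than $\emptyset$ and $A$ too expensive. The whole proof of Theorem~\ref{thm:main} is the one paragraph in Section~\ref{sec:proof-main}.

The same idea gives the generalizations in \cite{BHT23}, in which the seller prescribes how the goods are packaged, has several items of a type, or faces agents who bid on only some types. We derive them from a single statement, Theorem~\ref{thm:laminar}, in which the valuations need not be graphical. Two of these generalizations are worded more broadly than their proofs allow. We prove them under the hypotheses used in those proofs, and Examples~\ref{ex:parity} and~\ref{ex:compatible} refute the broader wording.

Several of our ingredients are known. Feldman, Gravin and Lucier \cite{FGL16,FL14} observe that an equilibrium exists trivially if the seller may fuse all goods into one item. The surcharge in \eqref{eq:price} achieves this by prices alone. It is a certificate for a case of Padberg's theorem that any two vertices of the correlation polytope are adjacent \cite{Pad89}. Lemma~\ref{lem:support} is the duality of the assignment problem \cite{KB57,SS71}, applied to bundle prices as in \cite{WW00} and proved by the standard longest-path argument (cf.\ \cite{Roc87}). The disjoint and nested allocations in our corollaries come from \cite{BHT23}, and the surcharge in Lemma~\ref{lem:majorant} is built from two of the families of inequalities used there. The ``nested or disjoint'' condition, with the tree structure it forces, is familiar from perfect phylogenies \cite{Gus91}. Our contribution is to combine these ideas into a direct construction of the price.

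\medskip
\textbf{Paper organization.} Section~\ref{sec:background} sets up the model. Section~\ref{sec:results} states the results and compares them with \cite{BHT23}. Section~\ref{sec:proofs} contains the proofs, which rely on no outside result.

\medskip
\textbf{Notation.} We write $[n]=\{1,\dots,n\}$ and $d=n+\binom n2$. A function of $S\subseteq[n]$ is also viewed as a function of the indicator vector $x\in\{0,1\}^n$ of $S$. Since $x_i^2=x_i$, \emph{the graphical functions are exactly the polynomials in $x$ of degree at most two that vanish at $0$}. The numbering and wording that we quote from \cite{BHT23} are those of the arXiv version.

\section{Allocations and economic equilibria}\label{sec:background}

\subsection{The auction setup}

The model is that of \cite{BHT23}. There are $n$ types of goods and $m\ge1$ agents, and the seller has $a_i^*$ items of type $i$. No agent takes two items of one type, so a \emph{bundle} is a subset of $[n]$. An \emph{allocation} of the supply $a^*$ is a list of bundles $(S_1,\dots,S_m)$ in which each type $i$ occurs exactly $a_i^*$ times. Agent $b$ receives $S_b$.

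Agent $b$ has a \emph{valuation} $v^b\colon 2^{[n]}\to\RR\cup\{-\infty\}$ with $v^b(\emptyset)=0$. The value $-\infty$ marks a bundle that the agent refuses. A valuation is \emph{finite} if it never takes this value, so graphical valuations are finite. An allocation is \emph{acceptable} if its \emph{welfare} $\sum_b v^b(S_b)$ is finite.

\begin{definition}\label{def:ce}
A function $p\colon2^{[n]}\to\RR$ \emph{supports} the allocation $(S_1,\dots,S_m)$ if
\[
v^b(S_b)-p(S_b)\ \ge\ v^b(S)-p(S)\qquad\text{for all }b\in[m]\text{ and }S\subseteq[n].
\]
A \emph{CE at $a^*$} is an allocation of $a^*$ together with a graphical price that supports it.
\end{definition}

Taking $S=\emptyset$ shows that a supported allocation is acceptable. As in \cite{BHT23}, the weights of the price may have either sign, and the seller is not required to maximize revenue.

\subsection{Combinatorial setup}

The generalizations need a little more language. For a bundle $S$, let $a_S\in\{0,1\}^d$ have coordinates $x_i$ and $x_ix_j$ for $i<j$. The convex hull $P$ of these vectors is the \emph{correlation polytope}. The \emph{lift} of an allocation is the point $a=\sum_b a_{S_b}$ of $mP$. We speak of a \emph{CE at $a\in\RR^d$} if the allocation in the CE has lift $a$.

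\begin{definition}\label{def:laminar}
The \emph{owner set} of type $i$ in an allocation is $B_i=\{b\in[m]: i\in S_b\}$. The allocation is \emph{laminar} if any two owner sets are nested or disjoint.
\end{definition}

The lift has coordinates $a_i=|B_i|$ and $a_{ij}=|B_i\cap B_j|$. Hence an allocation is laminar exactly when
\begin{equation}\label{eq:laminar}
a_{ij}\in\{0,a_i,a_j\}\qquad\text{for all }i<j.
\end{equation}
A \emph{rearrangement} of an allocation permutes its bundles among the agents. This preserves the lift, and therefore laminarity.

\section{Main Results}\label{sec:results}

\subsection{One agent takes everything}

We begin with an explicit form of Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:explicit}
Let $v^1,\dots,v^m$ be graphical, let $a^*\in\{0,1\}^n$, and put $A=\{i:a_i^*=1\}$. Number the agents so that $v^1(A)\ge v^b(A)$ for all $b$, and choose $M$ with $M\ge v^b(S)-v^1(S)$ for all $b$ and $S$. Then the allocation $(A,\emptyset,\dots,\emptyset)$ and the price \eqref{eq:price} form a CE at $a^*$.
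\end{theorem}

If $w^b\in\RR^d$ is the weight vector of $v^b$, one may take $M=\max_b\|w^b-w^1\|_1$. Put $\varepsilon_i=-1$ for $i\in A$ and $\varepsilon_i=1$ otherwise. Then $|S\sd A|=|A|+\sum_i\varepsilon_ix_i$, so the price has weights
\[
p_i=w_i^1+M(|A|+\varepsilon_i),\qquad p_{ij}=w_{ij}^1+M(\varepsilon_i+\varepsilon_j).
\]
Thus a CE can be computed with $O(mn^2)$ arithmetic operations.

\begin{example}
In the Cutlery Auction the valuations are $v^1=x_1x_2$, $v^2=x_1x_3$ and $v^3=x_2x_3$. With $M=1$, the price is $p(S)=v^1(S)+|S|(3-|S|)$. Every single item and every pair costs at least $2$, while the full set costs $1$. Agent $1$ is content to buy the full set, and the others are content with nothing.
\end{example}

\subsection{Laminar allocations can be priced}

The seller has many choices besides the single bundle $A$, even if the valuations are not graphical.

\begin{theorem}\label{thm:laminar}
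Let the valuations be arbitrary, and take an acceptable laminar allocation. Every rearrangement of it that has maximal welfare among its rearrangements is supported by a graphical price. In particular, there is a CE at its lift.
\end{theorem}

If $a^*\in\{0,1\}^n$, every allocation is laminar. For finite valuations, a graphical price therefore supports any welfare-maximizing allocation of such a supply.

For graphical valuations, the next two corollaries are Theorems 15 and 13 of \cite{BHT23}, the latter in the form explained below.

\begin{corollary}\label{cor:multi}
Let the valuations be finite and let $a^*\in\{0,1,\dots,m\}^n$. Then there is a CE at $a^*$. It can be found at the point $a$ with $a_i=a_i^*$ and $a_{ij}=\min(a_i^*,a_j^*)$, which does not depend on the valuations.
\end{corollary}

\begin{corollary}\label{cor:constant}
Let the valuations be finite and let $r$ be a positive integer. Then there is a CE at every $a\in\{0,r\}^d\cap mP$. If $r\le m$, every $a^*\in\{0,r\}^n$ is the vector of the first $n$ coordinates of such a point.
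\end{corollary}

Theorem 13 of \cite{BHT23} is worded for every integer point $a$ lying over a supply $a^*\in\{0,r\}^n$. Its proof goes through \cite[Proposition 19]{BHT23}, which treats the points of $\{0,r\}^d\cap mP$. Membership in $mP$ is necessary for a CE, and for $r=1$ it forces $a\in\{0,1\}^d$. For $r=2$ the condition $a\in\{0,r\}^d$ cannot be dropped, even when $a$ is the lift of an allocation. The following variant of \cite[Example 12]{BHT23} shows this. It also shows that Theorem~\ref{thm:laminar} fails without laminarity.

\begin{example}\label{ex:parity}
Let $n=3$ and $m=4$, and let all $a_i=2$ and all $a_{ij}=1$. Depending on whether the full bundle is used, an allocation with lift $a$ is a rearrangement of $(1,2,3,123)$ or of $(\emptyset,12,13,23)$. In both cases, all four bundles have sizes of the same parity. Split the eight bundles into the pairs
\[
(X_b,Y_b)=(\emptyset,12),\ (13,23),\ (1,2),\ (3,123)\qquad\text{for }b=1,2,3,4.
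\]
The valuation $v^b(S)=|X_b|\,|Y_b|-|S\sd X_b|\,|S\sd Y_b|$ is graphical, and it is maximal exactly at $X_b$ and $Y_b$.

Suppose a graphical price supports an allocation with lift $a$. Average the inequalities of Definition~\ref{def:ce} for $S=X_b$ and $S=Y_b$, and sum over $b$. The prices cancel, because $\sum_b(a_{X_b}+a_{Y_b})=2a$. What remains is $\sum_b v^b(S_b)\ge\sum_b\max v^b$, so $S_b\in\{X_b,Y_b\}$ for all $b$. Then $|S_1|$ is even and $|S_3|$ is odd, a contradiction.
\end{example}

\subsection{Agents may refuse some goods}

Say that agent $b$ \emph{bids on} $C_b\subseteq[n]$ if $v^b(S)$ is finite exactly for $S\subseteq C_b$. When each $v^b$ is graphical on $C_b$, the next two corollaries give Theorems 16 and 17 of \cite{BHT23}, the latter again with the hypothesis that its proof uses.

\begin{corollary}\label{cor:cover}
If each agent $b$ bids on a set $C_b$, and $C_1\cup\dots\cup C_m=[n]$, then there is a CE at every $a^*\in\{0,1\}^n$.
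\end{corollary}

\begin{corollary}\label{cor:acceptable}
Let the valuations be arbitrary, let $r$ be a positive integer, and let $a\in\{0,r\}^d$. There is a CE at $a$ if and only if $a$ is the lift of an acceptable allocation.
\end{corollary}

In place of acceptability, \cite[Theorem 17]{BHT23} asks only that every pair with $a_{ij}>0$ lie in some $C_b$. Its proof starts from an acceptable allocation, and the weaker condition does not suffice.

\begin{example}\label{ex:compatible}
Let $n=m=3$, $C_1=\{1,2\}$ and $C_2=C_3=\{3\}$. Let all $a_i=1$ and all $a_{ij}=0$, so that the condition on pairs is vacuous. An allocation with lift $a$ gives one item to each agent. Then agent $2$ or agent $3$ receives an item they refuse, so there is no CE at $a$.
\end{example}

\section{Proofs}\label{sec:proofs}

We first prove the main theorem. The two lemmas that follow are needed only for the generalizations.

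\subsection{The explicit price}\label{sec:proof-main}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:explicit}]
Both $|S|$ and $|S\sd A|$ are affine functions of $x$, and the first vanishes at $0$. Hence their product is graphical, and so is $p$. Taking $b=1$ in the choice of $M$ shows that $M\ge0$. The utility of agent $b$ for a bundle $S$ is
\[
v^b(S)-p(S)=\bigl(v^b(S)-v^1(S)\bigr)-M\,|S|\,|S\sd A|.
\]
For $S=\emptyset$ it is $0$. For $S=A$ it is $v^b(A)-v^1(A)\le0$, with equality for $b=1$. For any other $S$ we have $|S|\,|S\sd A|\ge1$, so it is at most $M-M=0$. Thus no bundle gives any agent positive utility, and every agent gets utility $0$ from $(A,\emptyset,\dots,\emptyset)$.
\end{proof}

\subsection{Auxiliary results}

The first lemma finds a supporting price that need not be graphical. The second raises it to a graphical price without changing what the agents pay.

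\begin{lemma}\label{lem:support}
Suppose that $(S_1,\dots,S_m)$ is acceptable and that no rearrangement has larger welfare. Then it is supported by some $t\colon2^{[n]}\to\RR$ with $t(\emptyset)=0$.
\end{lemma}

\begin{proof}
Form a directed multigraph whose nodes are all bundles. For each $b$ and each $S$ with $v^b(S)$ finite, give agent $b$ an arc $S_b\to S$ of length $v^b(S)-v^b(S_b)$. The arcs of a simple cycle have distinct tails, so they belong to distinct agents. Giving each of these agents the head of their arc is a rearrangement, and it changes the welfare by the length of the cycle. Hence no cycle has positive length.

We may therefore define $t(S)$ as the largest length of a walk ending at $S$, where the walk with no arcs is allowed. Appending an arc to a longest walk ending at $S_b$ gives
\[
t(S)\ge t(S_b)+v^b(S)-v^b(S_b).
\]
This also holds when $v^b(S)=-\infty$, so $t$ supports the allocation. Finally, subtract the constant $t(\emptyset)$ from $t$.
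\end{proof}

\begin{lemma}\label{lem:majorant}
Let $(S_1,\dots,S_m)$ be laminar, and let $t\colon2^{[n]}\to\RR$ satisfy $t(\emptyset)=0$. Then there is a graphical function $p\ge t$ with $p(S_b)=t(S_b)$ for all $b$.
\end{lemma}

\begin{proof}
Summing over ordered pairs $(i,j)\in[n]^2$, define the surcharge
\[
q=\sum_{B_i\cap B_j=\emptyset}x_ix_j\ +\sum_{B_i\subseteq B_j}x_i(1-x_j).
\]
It is graphical, and each of its terms takes values in $\{0,1\}$. By the definition of the owner sets, every term vanishes at every $S_b$.

Let $Z\neq\emptyset$ be a bundle with $q(Z)=0$, and choose $i\in Z$ with $|B_i|$ minimal. For $j\in Z$, the first sum shows that $B_i$ meets $B_j$, so $B_i\subseteq B_j$ by laminarity and minimality. The second sum then shows that every zero of $q$ that contains $i$ contains all of $Z$.

Now list the nonempty zeros of $q$ as $Z_1,\dots,Z_k$ in order of nondecreasing size, with chosen elements $i_1,\dots,i_k$. We have just seen that $i_s\in Z_s$ and that $i_s\notin Z_u$ for $u<s$. Hence the equations
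\[
\sum_{s\,:\,i_s\in Z_u}c_s=t(Z_u)\qquad(u=1,\dots,k)
\]
are triangular with unit diagonal, and they have a solution. The linear function $\ell=\sum_s c_sx_{i_s}$ then agrees with $t$ at every zero of $q$, including $\emptyset$.

Put $M=\max_S\bigl(t(S)-\ell(S)\bigr)\ge0$ and $p=\ell+Mq$. At the zeros of $q$, which include all the $S_b$, we have $p=t$. Elsewhere $q\ge1$, so $p\ge\ell+M\ge t$.
\end{proof}

\subsection{Proofs of the generalizations}

\begin{proof}[Proof of Theorem~\ref{thm:laminar}]
A rearrangement $(S_1,\dots,S_m)$ of maximal welfare is again acceptable and laminar. Take $t$ from Lemma~\ref{lem:support} and $p$ from Lemma~\ref{lem:majorant}. For all $b$ and $S$,
\[
v^b(S_b)-p(S_b)=v^b(S_b)-t(S_b)\ge v^b(S)-t(S)\ge v^b(S)-p(S).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:multi}]
Let $S_b=\{i:a_i^*\ge b\}$. The owner sets $B_i=\{1,\dots,a_i^*\}$ are nested, and the lift is the stated point. Apply Theorem~\ref{thm:laminar}.
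\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cover}]
Give each item on sale to an agent who bids on it. This allocation is acceptable. It is laminar because each owner set has at most one element. Apply Theorem~\ref{thm:laminar}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:acceptable}]
Necessity was noted after Definition~\ref{def:ce}. Conversely, let $a$ be the lift of an acceptable allocation. If $a_{ij}\ne0$, then $r=a_{ij}\le a_i\le r$. Thus \eqref{eq:laminar} holds, and Theorem~\ref{thm:laminar} applies.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:constant}]
By Corollary~\ref{cor:acceptable}, it suffices to show that $a$ is the lift of an allocation. Write $a=\sum_S\lambda_Sa_S$ with $\lambda_S\ge0$ and $\sum_S\lambda_S=m$. Suppose that $\lambda_S>0$ and $i\in S$, so that $a_i=r$. For each $j\ne i$, the coordinate $a_{ij}$ is $0$ or $a_i$. So among the bundles of positive weight that contain $i$, either none or all contain $j$. Hence $S$ is the only such bundle, and $\lambda_S=a_i=r$.

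It follows that $\lambda_S$ is an integer for every $S\neq\emptyset$, and then so is $\lambda_\emptyset$. Listing each $S$ exactly $\lambda_S$ times gives an allocation with lift $a$. For the last assertion, take $a=r\,a_A+(m-r)\,a_\emptyset$ with $A=\{i:a_i^*=r\}$.
\end{proof}

\end{document}
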